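# Exact Fingerprinting of Model Weights at the Optimal Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi recently defined undetectable, robust and unforgeable fingerprints for training algorithms that add Gaussian noise to their weights. Let $\nu$ be the typical norm of that noise. Assuming continuous learning with errors (CLWE), their scheme tolerates $\ell_2$ modifications of size $\nu/\tilde\Theta(\lambda^{3/4})$. It leaves a gap between the distances at which it accepts and rejects, and its guarantees exclude verification queries.

We construct *exact* fingerprinting schemes. Holding only a secret key, the verifier restores precisely those released models that lie within distance $\Delta$ of its input, even under adaptive fingerprinting and verification queries. One-way functions suffice for every $\Delta=o(\nu)$. Pseudorandom codes, which follow from subexponential LPN, give $\Delta=(1-\varepsilon)\nu$ for every constant $\varepsilon>0$. We also show that radius $(1+\varepsilon)\nu$ is impossible for this class of training algorithms, and that any radius $\Omega(\nu)$ requires pseudorandom codes.

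## 1 Introduction

A provider who releases model weights may need to recognize them after a customer has fine-tuned or compressed them. Lin and Shahabi [LS26] formulated this as a cryptographic task. The provider samples one secret key and uses it to train any number of models. A verifier holds the key, but has no record of those models. In addition to correctness and soundness, three properties are required.

- *Undetectability:* without the key, fingerprinted training is indistinguishable from ordinary training.
- *Robustness:* it is hard to find weights that are close to a released model and are rejected.
- *Unforgeability:* it is hard to find weights that are far from all released models and are accepted.

**The setting.** The results of [LS26] concern the class $(\sigma,n)$-NoisyTrain. An algorithm in this class outputs, on a set $I$ of $n$ coordinates, a vector $\mathbf w+\mathbf g$. The base weights $\mathbf w$ are arbitrary, and $\mathbf g$ is an independent Gaussian of covariance $\frac{\sigma^2}{2\pi}\mathbf I$. Its norm concentrates around
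$$\nu:=\sigma\sqrt{n/2\pi}.$$
The adversary may know, or even choose, $\mathbf w$. The verifier does not know it.

Three questions remain after [LS26]. How large can the robustness radius be? Can robustness and unforgeability hold at the same radius? Can they survive a verification oracle, as asked in their Remark 4.3? We answer all three.

### 1.1 Our results

Call a scheme *$\Delta$-exact* if it is indistinguishable from the following service. The service trains models in the ordinary way and stores them. Given candidate weights, it returns all stored models within distance $\Delta$ (Definition 4.1). Exactness implies the three properties above, with a common threshold and with verification queries.

Distances and restoration refer to the coordinates in $I$. When $I$ contains every coordinate, the case treated in the unforgeability proof of [LS26], they refer to the whole model. Throughout, $\lambda\le n\le\mathrm{poly}(\lambda)$.

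**Theorem 1.1 (Exact fingerprinting from one-way functions).** *Assume one-way functions exist. For every $\Delta=o(\nu)$, every algorithm in $(\sigma,n)$-NoisyTrain has a $\Delta$-exact fingerprinting scheme.*

The CLWE assumption of [LS26] implies one-way functions. So Theorem 1.1 strengthens the conclusions of their Theorems 1.1 and 1.2 while weakening the assumption. Shrinking the CLWE dimension in their scheme to a small power of $\lambda$ would still leave its radius polynomially below $\nu$.

**Theorem 1.2 (Exact fingerprinting at the optimal radius).** *Assume that, for every constant $p<1/2$, there is a zero-bit pseudorandom code adaptively robust to a $p$ fraction of errors. This holds under subexponential LPN. Then for every constant $\varepsilon\in(0,1)$, every algorithm in $(\sigma,n)$-NoisyTrain has a $(1-\varepsilon)\nu$-exact fingerprinting scheme.*

**Theorem 1.3 (Limits, informal version of Propositions 8.1 and 8.2).** *Some algorithms in the class have no fingerprinting scheme robust at radius $(1+\varepsilon)\nu$. Robust schemes of radius $\Omega(\nu)$ exist for the whole class if and only if some pseudorandom code is adaptively robust to a constant error rate.*

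| | Assumption | Accepts within $\Delta$ | Rejects beyond | Verification queries |
|---|---|---|---|---|
| [LS26, Thm. 6.1] | CLWE | $\nu/\tilde\Theta(\lambda^{3/4})$ | $O(\Delta)+\tilde O(\sigma\sqrt\lambda)$ | no |
| [LS26, Cor. 6.1.1] | CLWE and an alignment conjecture | $\nu/\tilde\Theta(\lambda^{1/2})$ | $O(\Delta)+\tilde O(\sigma\sqrt\lambda)$ | no |
| Theorem 1.1 | one-way functions | any $o(\nu)$ | $\Delta$ | yes |
| Theorem 1.2 | pseudorandom codes | $(1-\varepsilon)\nu$ | $\Delta$ | yes |

**New tool: restorable Gaussian noise.** Our main tool is unconditional (Lemma 6.1). With one-time shared randomness, a sender can add Gaussian noise to any vector so that a receiver can reconstruct the noisy vector exactly, together with a tag computed from its description. Reconstruction takes polynomial time and tolerates adversarial perturbations almost as long as the noise.

**Scope.** Our statements are asymptotic, and we make no claim about concrete security. The underlying codes admit quasipolynomial-time attacks. In Theorem 1.1, security is only slightly superpolynomial when $\Delta/\nu$ tends to zero very slowly. Restoration also means that a key holder who sees a modified model learns the released one.

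### 1.2 Related work

**Fingerprinting.** We use the framework of [LS26], but not their Gaussian pancakes. Christ, Gunn, Malkin and Raykova [CGMR24] also mark weights with Gaussian noise. Their weight detector receives the original model, and their adversary is assumed to be uncertain about that model. Neither condition holds here, so the radii are not comparable.

**Pseudorandom codes.** These were introduced by Christ and Gunn [CG24]. Alrabiah et al. [AACD+25] proved adaptive robustness and defined *ideal* codes in the Hamming metric, on which our definition is modeled. Ghentiyala and Guruswami [GG24] obtained subconstant error rates from one-way functions. Gunn, Zhao and Song [GZS25] put codewords in the signs of a Gaussian vector. An unknown additive vector $\mathbf w$ can hide those signs completely.

**Recoverable watermarks.** Lin, Shahabi and Song [LSS26] recover watermarked text from Hamming-close copies. Each block carries a signature and recovery data for its predecessor, so the last block is unauthenticated. Martinian, Wornell and Chen [MWC05] study authenticated reconstruction information-theoretically, without a requirement of undetectability.

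**Techniques we borrow.** Dithered periodic embedding in an unknown host comes from dirty-paper coding and quantization index modulation [Cos83; CW01]. Secret scrambling, and the split into a seed and a payload, appear in [Lip94; GS16; CG24; AACD+25]. Our block quantizer is that of Ling and Li [LL24], and its decoder uses the first-hit rule of correlated sampling [KT02]. Recovery from a syndrome is the secure sketch of [DORS08].

## 2 Technical Overview

The scheme of [LS26] estimates distances with a random linear sketch. This produces a gap, and linear sketches are vulnerable to adaptive queries [HW13]. Our verifier reconstructs the released vector and measures the distance directly.

We split the noise as $\alpha\mathbf s+\beta\mathbf g'$, where $\alpha^2+\beta^2=1$. The first part carries a fresh seed. The second is restorable noise, generated with shared randomness derived from that seed.

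**How to read a seed without the base weights? (Section 5).** The verifier applies a periodic sign function, with a secret phase, to each coordinate. The trainer knows $\mathbf w$ and biases $\mathbf s$ so that these signs correlate with pseudorandom codewords. For radius $(1-\varepsilon)\nu$ we use a period much longer than the noise. The correlation at a candidate $\mathbf y$ is then roughly proportional to $\langle\mathbf g,\mathbf y-\mathbf w\rangle$, where $\mathbf g$ is the total noise. This is positive whenever $\mathbf y$ is closer than $\|\mathbf g\|$ to the released model. Several models can be that close to $\mathbf y$, so the verifier recovers a list of seeds.

**Restorable noise (Section 6).** We rotate the vector randomly and quantize it in short blocks, so that the quantization error is Gaussian. The rotation spreads any perturbation evenly, and almost every block can be decoded. A short syndrome would repair the others, but the syndrome must be stored in the vector that it describes.

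We therefore superimpose the syndrome as a weak Gaussian signal. The receiver first decodes the blocks, treating this signal as noise. Subtracting the decoded blocks cancels the unknown base weights and exposes the signal. The signal then repairs the remaining blocks.

**Exactness (Section 7).** The weak signal also carries a MAC of the quantized vector. The verifier thus reconstructs only released vectors. An adversary can predict every answer from its own transcript, so verification queries do not help it.

## 3 Preliminaries

**Notation.** Norms are Euclidean. We divide all weights by $\sigma/\sqrt{2\pi}$, so that the noise is $\mathcal N(0,\mathbf I_n)$ and $\nu=\sqrt n$. We write *w.o.p.* for "with probability $1-\mathrm{negl}(\lambda)$". Efficient adversaries may be nonuniform, in both assumptions and conclusions. Parameters are efficiently computable, and $\lambda$ is sufficiently large.

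**Precision.** As in [LS26], we describe algorithms over the reals. An implementation stores weights and noise with a fixed polynomial number of fractional bits, at least $\lambda$, and uses polynomially many more internally. This changes the distribution of stored values negligibly, and our decoding inequalities have slack that absorbs the rounding. The verifier recomputes a released vector with the trainer's own deterministic routine, so restoration is bit for bit.

**Definition 3.1 (NoisyTrain [LS26]).** *An algorithm $\mathsf{Train}$ is in $(\sigma,n)$-NoisyTrain if there are a set $I$ of $n$ coordinates and efficient algorithms $\mathsf{SampleFirst},\mathsf{SampleRest}$ that generate its output as follows. Draw $(\mathbf w,\mathsf{state})\leftarrow\mathsf{SampleFirst}^D(\mathsf{spec})$ and an independent $\mathbf g\sim\mathcal N(0,\mathbf I_n)$. Put $\mathbf w+\mathbf g$ on $I$, and $\mathsf{SampleRest}^D(\mathsf{spec},\mathsf{state},\mathbf g)$ on the other coordinates.*

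### 3.1 Codes

We use two facts about Reed–Solomon codes.

- *Polynomial reconstruction* [GS99]. Given $M$ distinct pairs in $\mathbb F_Q^2$, one can list in time $\mathrm{poly}(M,Q)$ all polynomials of degree at most $k$ passing through more than $\sqrt{kM}$ of them. First coordinates may repeat.
- *Syndrome decoding.* Let $P>m$ be prime. From the power sums $\sum_i e_i i^k$, $0\le k<2h$, one can efficiently recover any $\mathbf e\in\mathbb F_P^m$ with at most $h$ nonzero entries.

### 3.2 Cryptography

**Definition 3.2 (Pseudorandom code).** *A $p$-robust PRC of length $\lambda^{\Omega(1)}\le N\le\mathrm{poly}(\lambda)$ has efficient key generation, a randomized encoder $\mathsf{Enc}(k)\in\{\pm1\}^N$, and a deterministic decoder $\mathsf{Dec}(k,\cdot)\in\{0,1\}$. It satisfies:*

1. Pseudorandomness: *an oracle for $\mathsf{Enc}(k)$ is indistinguishable from fresh uniform strings.*
2. Soundness: *$\max_{\mathbf c}\Pr_k[\mathsf{Dec}(k,\mathbf c)=1]$ is negligible.*
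3. Adaptive robustness: *an efficient adversary with an encoding oracle has negligible probability of finding a rejected string within Hamming distance $pN$ of an oracle answer.*

Call the code *short* if $N\le\lambda^{1/4}$. For constant $p$, any PRC becomes short when run with a polynomially smaller security parameter.

**Theorem 3.1 ([CG24], [AACD+25, Theorem 1]).** *Assume that LPN in dimension $k$, at every constant noise rate, is $2^{O(\sqrt k)}$-hard. Then $p$-robust PRCs exist for every constant $p<1/2$.*

One-way functions, and hence pseudorandom functions (PRFs), exist whenever two samplable distributions are statistically far and computationally indistinguishable [Gol90]. Polynomially many samples of binary-secret CLWE with small noise give such a pair, by a union bound over secrets. A PRC gives one too. Its codewords are all accepted by some key that accepts at most half of all strings, whereas sufficiently many uniform strings are not.

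The next lemma adds a secret permutation to the construction of [GG24].

**Lemma 3.2.** *If one-way functions exist and $1/\ln\lambda\le p=o(1)$, then a short $p$-robust PRC exists.*

*Proof.* Put $h=\lfloor\ln\lambda/(100p)\rfloor=\omega(\log\lambda)$, $M=2\lceil\lambda^{1/5}\rceil$ and $N=2hM$. The key is a PRF $F$ from $h$ bits to $h$ bits and a uniform permutation of $[N]$. A codeword is the permuted string $(r_1,F(r_1),\dots,r_M,F(r_M))$, with fresh uniform $r_i$. The decoder undoes the permutation and accepts if some pair is consistent with $F$.

Since $2^{-h}$ is negligible, the code is sound, and it is pseudorandom even given the permutation.

For robustness, consider the event that the adversary's output differs from some oracle answer in at most $pN$ positions, and that these positions touch all $M$ pairs. Testing this event requires only the permutation. We may therefore replace the codewords by uniform strings, which makes each error set independent of the permutation.

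Fix an error set of size at most $pN$ and reveal the positions of the first $M/2$ pairs one at a time. Each is an error with conditional probability at most $2p$. So each pair is untouched with conditional probability at least $(1-2p)^{2h}\ge e^{-8ph}\ge\lambda^{-0.08}$. All pairs are touched with probability at most $\exp(-\lambda^{0.12})$. A union bound over oracle answers finishes the proof. ∎

## 4 New Definitions

We replace verification by a restoration algorithm $\mathsf{Res}(\mathsf{sk},\mathbf y)$, which takes $\mathbf y\in\mathbb R^n$ and outputs a set of vectors.

**Definition 4.1 (Exact fingerprinting).** *Efficient stateless algorithms $(\mathsf{Gen},\mathsf{FP},\mathsf{Res})$ are $\Delta$-exact for $\mathsf{Train}$ if no efficient adversary distinguishes the following pairs of oracles with non-negligible advantage.*

- Real: *sample $\mathsf{sk}\leftarrow\mathsf{Gen}(1^\lambda)$. Answer a training query $(D,\mathsf{spec})$ with $\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$, and a restoration query $\mathbf y$ with $\mathsf{Res}(\mathsf{sk},\mathbf y)$.*
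- Ideal: *answer a training query with $\mathsf{Train}^D(\mathsf{spec})$, and store the restriction $\mathbf x$ of the answer to $I$. Answer $\mathbf y$ with the set of stored $\mathbf x$ satisfying $\|\mathbf x-\mathbf y\|\le\Delta$.*

Set $\mathsf{Ver}(\mathsf{sk},\mathbf w')=1$ if and only if $\mathsf{Res}(\mathsf{sk},\mathbf w'_I)\neq\emptyset$.

**Proposition 4.1.** *A $\Delta$-exact scheme is correct, sound, undetectable and $\mathrm{L2}(\Delta)$-robust in the sense of [LS26]. It is unforgeable for the predicate $\|\mathbf w_I-\mathbf w'_I\|\le\Delta$. Robustness and unforgeability hold even with a verification oracle.*

*Proof.* Undetectability is the case with no restoration queries. A violation of any other property can be recognized from the adversary's transcript and one more restoration query. For soundness, which says that each fixed vector is rejected w.o.p., hardwire that vector. None of these violations ever occurs with the ideal oracles. ∎

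## 5 Embedding Seeds into Weights

We use two parameter settings. Each fixes a radius $\Delta^*$, weights with $\alpha^2+\beta^2=1$, a frequency $\xi$, an error rate $p$ and a margin $\kappa$.

- **Small radius.** For $1/\ln\lambda\le\delta\le1/100$, let
$$\Delta^*=\delta\sqrt n,\quad\beta=2\delta,\quad\xi=2\sqrt{\ln(1/\delta)},\quad p=6\delta\sqrt{\ln(1/\delta)},\quad\kappa=\delta.$$
- **Large radius.** For constant $\varepsilon\in(0,1)$, let $K=16\varepsilon^{-3/2}$ and
$$\Delta^*=(1-\varepsilon)\sqrt n,\quad\alpha=\sqrt\varepsilon,\quad\xi=K^{-2},\quad\kappa=\frac1{4K^4},\quad p=\frac12-\kappa.$$

### 5.1 Writing and reading bits

Let $\mathrm{sq}(u)=\operatorname{sign}\cos u$, and let $[s]_K$ denote $s$ clipped to $[-K,K]$. For $s\sim\mathcal N(0,1)$, put $\mu(\vartheta)=\mathbb E_s\,\mathrm{sq}(\vartheta+\xi\alpha s)$. Define
$$b(\vartheta,s)=\begin{cases}\dfrac{\mathrm{sq}(\vartheta+\xi\alpha s)-\mu(\vartheta)}{1+|\mu(\vartheta)|}&\text{for small radius,}\\[2ex]-\dfrac{[s]_K}{K}\sin\vartheta&\text{for large radius.}\end{cases}$$
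In both cases $|b|\le1$ and $\mathbb E_s\,b(\vartheta,s)=0$.

For $c\in\{\pm1\}$, the algorithm $\mathsf{Write}(\vartheta,c)$ repeatedly draws $s\sim\mathcal N(0,1)$ and outputs it with probability $(1+c\,b(\vartheta,s))/2$. Each attempt succeeds with probability $1/2$, so $\lambda$ attempts suffice w.o.p. The output has density $1+c\,b(\vartheta,s)$ relative to the Gaussian. Hence, if $c$ is uniform and independent of $\vartheta$,
$$s\sim\mathcal N(0,1)\text{ independently of }\vartheta,\qquad\mathbb E[c\mid\vartheta,s]=b(\vartheta,s).\tag{1}$$
For phases $\boldsymbol\phi\in[0,2\pi)^n$, define $\mathsf{Read}_{\boldsymbol\phi}(\mathbf y)_i=\mathrm{sq}(\xi y_i+\phi_i)$.

**Lemma 5.1 (Reading after a perturbation).** *Fix $\mathbf w$. Independently draw uniform $\boldsymbol\phi$, uniform $\mathbf c\in\{\pm1\}^n$, and $\mathbf g'\sim\mathcal N(0,\mathbf I_n)$. Let $s_i\leftarrow\mathsf{Write}(\xi w_i+\phi_i,c_i)$ and $\mathbf x=\mathbf w+\alpha\mathbf s+\beta\mathbf g'$. Let $\mathbf y$ be any function of $\mathbf x$ and independent randomness. Then w.o.p., if $\|\mathbf y-\mathbf x\|\le\Delta^*$, the string $\mathsf{Read}_{\boldsymbol\phi}(\mathbf y)$ differs from $\mathbf c$ in at most $(p-\kappa)n$ places.*

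*Proof.* Put $\mathbf v=\mathbf y-\mathbf x$ and $\vartheta_i=\xi w_i+\phi_i\bmod2\pi$. By (1), the $\vartheta_i$ are uniform and independent of $(\mathbf s,\mathbf g',\mathbf y)$.

*Small radius.* We have $\xi^2\alpha^2/2\ge\ln(1/\delta)$. The Fourier series of $\mathrm{sq}$ gives
$$|\mu(\vartheta)|\le\frac4\pi\sum_{k\text{ odd}}\frac{e^{-k^2\xi^2\alpha^2/2}}k\le2\delta.$$
Let $\mathbf e=\beta\mathbf g'+\mathbf v$. W.o.p. $\|\mathbf g'\|\le1.05\sqrt n$, and then $\|\mathbf v\|\le\Delta^*$ implies $\|\mathbf e\|\le\pi\delta\sqrt n$. Condition on $(\mathbf s,\mathbf g',\mathbf y)$. The pairs $(\vartheta_i,c_i)$ remain independent. An error at $i$ requires one of two events.

- The bit $c_i$ differs from $\mathrm{sq}(\vartheta_i+\xi\alpha s_i)$. By (1), this has probability at most $\max|\mu|\le2\delta$.
- Adding $\xi e_i$ to the uniform angle $\vartheta_i+\xi\alpha s_i$ changes the value of $\mathrm{sq}$. This has probability at most $\xi|e_i|/\pi$.

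By Cauchy–Schwarz, the expected number of errors is at most $(2\delta+\xi\delta)n\le(p-2\delta)n$. Hoeffding's inequality bounds the probability of exceeding $(p-\delta)n$ by $e^{-2\delta^2n}$.

*Large radius.* Put $\mathbf g=\alpha\mathbf s+\beta\mathbf g'$, $\mathbf t=\mathbf g+\mathbf v$, and $\psi_i=\mathbb E\big[[s_i]_K\mid g_i\big]$. Condition on $(\mathbf g,\mathbf y)$. The triples $(\vartheta_i,s_i,c_i)$ remain independent across $i$, and $\vartheta_i$ remains uniform and independent of $s_i$. For uniform $\vartheta$,
$$\mathbb E[-\sin\vartheta\cdot\mathrm{sq}(\vartheta+u)]=\tfrac2\pi\sin u.$$
Together with (1), this gives
$$\mathbb E\big[\langle\mathbf c,\mathsf{Read}_{\boldsymbol\phi}(\mathbf y)\rangle\mid\mathbf g,\mathbf y\big]=\frac2{\pi K}\sum_i\psi_i\sin(\xi t_i).\tag{2}$$

Since $\mathbb E[s_i\mid g_i]=\alpha g_i$ and $|s-[s]_K|\le s^2/K$, Jensen's inequality gives $\mathbb E(\psi_i-\alpha g_i)^2\le3/K^2$. These squares are i.i.d. and subexponential. So w.o.p.
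$$\|\boldsymbol\psi-\alpha\mathbf g\|\le2\sqrt n/K,\qquad\|\mathbf g\|=(1\pm o(1))\sqrt n.$$
If also $\|\mathbf v\|\le(1-\varepsilon)\sqrt n$, then $\|\mathbf t\|\le2\sqrt n$ and $\langle\mathbf g,\mathbf t\rangle\ge\|\mathbf g\|(\|\mathbf g\|-\|\mathbf v\|)\ge\varepsilon n/2$. As $\alpha\varepsilon=16/K$, we get
$$\langle\boldsymbol\psi,\mathbf t\rangle\ge8n/K-4n/K=4n/K.$$
Using $|\psi_i|\le K$ and $|\sin u-u|\le u^2/2$,
$$\sum_i\psi_i\sin(\xi t_i)\ge\frac{4\xi n}K-2K\xi^2n=\frac{2n}{K^3}.$$
Thus (2) is at least $4n/(\pi K^4)$. By Hoeffding's inequality, the inner product is at least $n/K^4$ w.o.p. The fraction of errors is then at most $\frac12-\frac1{2K^4}=p-\kappa$. ∎

### 5.2 List decoding of seeds

Fix a short $p$-robust PRC of length $N$. Let $L=8N^2$, so that $LN\le n$, and let $Q\in(L,2L]$ be prime. A *seed* is a polynomial $r$ over $\mathbb F_Q$ of degree less than $N$.

The embedding key $k$ has three parts: uniform phases $\boldsymbol\phi$, a uniform injection $\iota:[L]\times[N]\to[n]$, and independent PRC keys $k_{j,e}$ for $j\in[L]$ and $e\in\mathbb F_Q$. We call the positions $\iota(j,\cdot)$ *segment $j$*.

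**$\mathsf{Embed}(k,\mathbf w,r)$**

1. Form $\mathbf c$ by placing a fresh $\mathsf{Enc}(k_{j,r(j)})$ on each segment $j$, and uniform bits elsewhere.
2. Return $\mathbf s$, where $s_i\leftarrow\mathsf{Write}(\xi w_i+\phi_i,c_i)$.

**$\mathsf{List}(k,\mathbf y)$**

1. Let $S$ be the set of pairs $(j,e)$ such that $k_{j,e}$ accepts segment $j$ of $\mathsf{Read}_{\boldsymbol\phi}(\mathbf y)$.
2. If $|S|>2NL$, return $\emptyset$. Otherwise return all seeds $r$ with $(j,r(j))\in S$ for every $j$.

Since $L>\sqrt{N\cdot2NL}$, polynomial reconstruction performs the last step efficiently.

**Lemma 5.2 (Seed recovery).** *Let an efficient adversary adaptively submit vectors $\mathbf w$ and receive*
$$\mathbf x=\mathbf w+\alpha\,\mathsf{Embed}(k,\mathbf w,r)+\beta\mathbf g',$$
*with a fresh uniform seed $r$ and a fresh $\mathbf g'\sim\mathcal N(0,\mathbf I_n)$ each time.*

1. *This oracle is indistinguishable from one returning $\mathbf w+\mathcal N(0,\mathbf I_n)$.*
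2. *If the adversary outputs $\mathbf y$, then w.o.p. $\mathsf{List}(k,\mathbf y)$ contains the seed of every answer $\mathbf x$ with $\|\mathbf y-\mathbf x\|\le\Delta^*$.*

*Proof.* Consider the hybrid in which all $LQ$ encoders output uniform strings. It is indistinguishable from the real experiment, even given $\boldsymbol\phi$, $\iota$ and the strings $\mathbf c$. In the hybrid, (1) shows that each $\mathbf x-\mathbf w$ is a fresh standard Gaussian independent of $\boldsymbol\phi$. This proves item 1. For item 2 we exclude three failures.

*Some segment has too many errors.* Fix a query index, and work in the hybrid. All other queries can be answered without $\boldsymbol\phi$. After conditioning on the earlier interaction, Lemma 5.1 therefore applies to this query. If $\|\mathbf y-\mathbf x\|\le\Delta^*$, the error set has size at most $(p-\kappa)n$ w.o.p.

This set is independent of $\iota$. By Hoeffding's inequality for sampling without replacement, some segment contains more than $pN$ errors with probability at most $Le^{-2\kappa^2N}$. The failure can be tested without the PRC keys, so it is also negligible in the real experiment.

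*A segment with at most $pN$ errors is rejected by its key.* A reduction guesses the pair $(j,r(j))$, uses its encoding oracle for that key, and samples everything else. Non-negligible failure would contradict adaptive robustness.

*The set $S$ is too large.* Fix $j$ and an $N$-bit string. By soundness, each of the $Q$ independent keys accepts it with probability at most $1/(2Q)$. At least $2N$ of them accept with probability at most $\binom Q{2N}(2Q)^{-2N}\le2^{-2N}$. A union bound over all strings and segments gives $L2^{-N}$. ∎

## 6 Restorable Gaussian Noise

**Lemma 6.1 (Restorable noise).** *Fix a constant $\eta\in(0,1)$, and let $N\le n^{1/4}$. There are an efficiently samplable codebook $C$ and deterministic polynomial-time algorithms $\mathsf{Quant},\mathsf{Out},\mathsf{Rec}$ with the following properties. Fix any $\mathbf u\in\mathbb R^n$ and any function $T$ with values in $\{\pm1\}^N$. Put*
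$$\mathbf a=\mathsf{Quant}(C,\mathbf u),\qquad\mathbf x=\mathsf{Out}(C,\mathbf a,T(\mathbf a)).$$

1. *The law of $\mathbf x-\mathbf u$ is within negligible statistical distance of $\mathcal N(0,\mathbf I_n)$.*
2. *Let $\mathbf y$ be any function of $\mathbf x$ and randomness independent of $C$. Then w.o.p., if $\|\mathbf y-\mathbf x\|\le(1-\eta)\sqrt n$, we have $\mathsf{Rec}(C,\mathbf y)=(\mathbf a,T(\mathbf a))$.*

*The negligible bounds do not depend on $\mathbf u$, on $T$, or on the function producing $\mathbf y$.*

### 6.1 Construction

Set $d=\lceil\sqrt{\ln n}\rceil$, $\rho=\eta/4$, $\bar\rho=\sqrt{1-\rho^2}$ and $\theta=1-\eta/4$. Split the coordinates into blocks $B$ of size $d$. If $d\nmid n$, use sizes $d$ and $d+1$; all block estimates below apply to either size.

The codebook consists of the following independent objects:

- a Haar-random orthogonal matrix $\mathbf O$, and a vector $\boldsymbol\zeta\sim\mathcal N(0,\mathbf I_n)$;
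- for each block, a radius $R_B$ with $(R_B/\bar\rho)^2\sim\chi^2_{d+2}$;
- for each block and each $i\in[n]$, a uniform shift $\mathbf o_{B,i}\in[0,1)^d$.

These define grids $\Lambda_{B,i}=2R_B(\mathbb Z^d+\mathbf o_{B,i})$. A *label* is an integer vector $\mathbf a=(i_B,\mathbf k_B)_B$ with $i_B\in[n]$. It names the point $\mathbf q$ with $\mathbf q_B=2R_B(\mathbf k_B+\mathbf o_{B,i_B})$.

Let $P\in(2n^2,4n^2]$ be prime and $h=\lceil n/\ln^5n\rceil$. Let $\mathrm{syn}(\mathbf a)$ be the $2h$ power sums of $\mathbf a$ modulo $P$, as in Section 3.1. A syndrome and an $N$-bit tag together occupy $\ell=O(n/\ln^4n)$ bits. Assign blocks cyclically to these bit positions, writing $j(B)$ for the position of $B$. Each position receives $\Omega(\ln^3n)$ blocks.

**$\mathsf{Quant}(C,\mathbf u)$**

1. For each block, find the first grid $\Lambda_{B,i}$ with a point $\mathbf q_B$ at distance less than $R_B$ from $(\mathbf{Ou})_B$.
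2. Return the label of $\mathbf q$, or a default label if some search fails.

**$\mathsf{Out}(C,\mathbf a,\tau)$**

1. Write $(\mathrm{syn}(\mathbf a),\tau)$ as $\mathbf m\in\{\pm1\}^\ell$, and set $\mathbf z_B=m_{j(B)}\boldsymbol\zeta_B$.
2. Return $\mathbf O^\top(\mathbf q+\rho\mathbf z)$, where $\mathbf q$ is the point named by $\mathbf a$.

**$\mathsf{Rec}(C,\mathbf y)$**

1. Put $\mathbf y'=\mathbf{Oy}$. For each block, find the first grid with a point $\hat{\mathbf q}_B$ within $\theta R_B$ of $\mathbf y'_B$. If there is none, take the nearest point of $\Lambda_{B,1}$. Let $\hat{\mathbf a}$ be the resulting label.
2. Let block $B$ vote $\operatorname{sign}\langle\boldsymbol\zeta_B,\mathbf y'_B-\hat{\mathbf q}_B\rangle$ for bit $j(B)$. Take majorities to obtain a syndrome $\hat S$ and a tag $\hat\tau$.
3. Decode $\hat S-\mathrm{syn}(\hat{\mathbf a})$ to a vector $\mathbf e$ of weight at most $h$, with entries lifted to $(-P/2,P/2)$.
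4. Return $(\hat{\mathbf a}+\mathbf e,\hat\tau)$, or $\bot$ if this does not yield a label.

### 6.2 Proof of Lemma 6.1

**The output is Gaussian.** Let $p_d$ be the volume of the unit $d$-ball divided by $2^d$. The inscribed cube shows that $p_d\ge d^{-d/2}=n^{-o(1)}$. For $\theta'\le1$, a uniformly shifted grid meets a fixed ball of radius $\theta'R_B$ with probability $(\theta')^dp_d$. Given that it does, the meeting point is uniform in the ball.

Hence all searches in $\mathsf{Quant}$ succeed w.o.p. For the analysis, extend each sequence of grids indefinitely, which changes probabilities negligibly.

Put $\mathbf f=(\mathbf q-\mathbf{Ou})/\bar\rho$. Each $\mathbf f_B$ is a $\chi_{d+2}$ variable times an independent uniform point of the unit ball. The first $d$ coordinates of a uniform unit vector in $\mathbb R^{d+2}$ are uniform in that ball, so $\mathbf f_B\sim\mathcal N(0,\mathbf I_d)$.

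Let $W_B$ consist of $R_B$, the recentered grids $\Lambda_{B,i}-(\mathbf{Ou})_B$, and $\mathbf z_B$. The shifts are uniform, so the radii and recentered grids are independent of $\mathbf O$. The string $\mathbf m$ does not depend on $\boldsymbol\zeta$. By symmetry of $\boldsymbol\zeta$, the vector $\mathbf z$ is therefore standard Gaussian and independent of $\mathbf O$ and all grids. So the $W_B$ are independent of one another and of $\mathbf O$. Write $W=(W_B)_B$. Now
$$\mathbf O(\mathbf x-\mathbf u)=\mathbf G:=\bar\rho\mathbf f+\rho\mathbf z$$
is a standard Gaussian determined by $W$. This proves item 1.

**The perturbation has two degrees of freedom.** Put $\mathbf g=\mathbf x-\mathbf u$ and $\mathbf v=\mathbf y-\mathbf x$. Replacing $\mathbf y$ by $\mathbf x$ when necessary, assume $\|\mathbf v\|\le(1-\eta)\sqrt n$. As a function of $(\mathbf g,\mathbf v)$, choose a unit vector $\mathbf v^\perp$ orthogonal to $\mathbf g$ with $\mathbf v\in\mathrm{span}(\mathbf g,\mathbf v^\perp)$.

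Condition on $W$, $\mathbf g$ and the randomness used for $\mathbf y$. Then $\mathbf O$ is uniform among orthogonal maps sending $\mathbf g$ to $\mathbf G$. Hence $\mathbf{Ov}^\perp$ is a uniform unit vector orthogonal to $\mathbf G$. Draw fresh $X\sim\mathcal N(0,1)$ and $Y\sim\chi_{n-1}$, and set
$$\mathbf H=X\,\mathbf G/\|\mathbf G\|+Y\,\mathbf{Ov}^\perp.$$
Then $\mathbf H$ is a standard Gaussian independent of $W$, and $\mathbf{Ov}=t_1\mathbf G+t_2\mathbf H$ for some $\mathbf t\in\mathbb R^2$.

Let $\gamma=\eta^2/100$. W.o.p. the Gram matrix of $(\mathbf G,\mathbf H)$ has least eigenvalue at least $(1-\gamma)n$. In that case
$$\|\mathbf t\|\le(1-\eta)/\sqrt{1-\gamma}\le1-3\eta/4.$$
Let $\mathcal T$ be the disc of radius $1-3\eta/4$. We have shown that w.o.p., for some $\mathbf t\in\mathcal T$ and every block,
$$\mathbf y'_B-\mathbf q_B=\mathbf D_B(\mathbf t):=t_1\bar\rho\,\mathbf f_B+\rho(1+t_1)\,\mathbf z_B+t_2\mathbf H_B.\tag{3}$$
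The vector $\mathbf t$ may depend on all the randomness, so we handle every $\mathbf t\in\mathcal T$ at once.

**Most blocks are good.** Fix an $(\eta/16)$-net $\mathcal T_0$ of $\mathcal T$ of size $O(\eta^{-2})$. Call a block $B$ *good* if:

(i) the Gram matrix of $(\mathbf f_B,\mathbf z_B,\mathbf H_B)$ is within $\gamma d$ of $d\,\mathbf I_3$ in operator norm; and

(ii) for every $\mathbf t\in\mathcal T_0$, no grid $\Lambda_{B,i}$ with $i<i_B$ meets the ball of radius $(1-\eta/8)R_B$ around $\mathbf q_B+\mathbf D_B(\mathbf t)$.

Goodness depends only on $(W_B,\mathbf H_B)$, so it is independent across blocks. The three vectors in (i) are independent standard Gaussians, so (i) fails with probability $e^{-\Omega(d)}$.

For (ii), condition on $R_B,\mathbf f_B,\mathbf z_B,\mathbf H_B$. This fixes the balls relative to $(\mathbf{Ou})_B$. The number of rejected grids has mean $(1-p_d)/p_d$. Given that number, each is a uniformly shifted grid conditioned on an event of probability $1-p_d$. The expected number meeting a given ball is therefore at most
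$$\frac{1-p_d}{p_d}\cdot\frac{(1-\eta/8)^dp_d}{1-p_d}=(1-\eta/8)^d.$$
After a union bound over $\mathcal T_0$, each block is bad with probability $e^{-\Omega(d)}$.

**Good blocks decode and vote correctly.** Let $B$ be good and $\mathbf t\in\mathcal T$. We have $R_B\ge\bar\rho\|\mathbf f_B\|\ge\bar\rho\sqrt{(1-\gamma)d}$. By (i), a combination of $\mathbf f_B,\mathbf z_B,\mathbf H_B$ with a unit coefficient vector has length at most
$$\sqrt{(1+\gamma)d}\le\frac{R_B}{\bar\rho}\sqrt{\frac{1+\gamma}{1-\gamma}}\le(1+\eta/8)R_B.\tag{4}$$
The coefficient vector in (3) has norm at most $\|\mathbf t\|+\rho\le1-\eta/2$. So $\|\mathbf D_B(\mathbf t)\|\le(1-3\eta/8)R_B<\theta R_B$. Thus $\mathbf q_B$ lies in the decoder's ball, and it is the only point of its grid there.

Choose $\mathbf t'\in\mathcal T_0$ within $\eta/16$ of $\mathbf t$. By (4), $\|\mathbf D_B(\mathbf t)-\mathbf D_B(\mathbf t')\|<\eta R_B/8$. The decoder's ball is therefore contained in one of the balls in (ii), and no earlier grid meets it. The decoder finds the correct $(i_B,\mathbf k_B)$.

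For the vote, (i) and $1+t_1\ge3\eta/4$ give
$$\langle\mathbf z_B,\mathbf D_B(\mathbf t)\rangle\ge d\big(\rho(1+t_1)-\gamma\big)\ge d\big(3\eta^2/16-\gamma\big)>0.$$
Since $\boldsymbol\zeta_B=m_{j(B)}\mathbf z_B$, the block votes for $m_{j(B)}$.

**The syndrome repairs the rest.** Blocks are bad independently, with probability $e^{-\Omega(\sqrt{\ln n})}$. By Hoeffding's inequality, w.o.p. every bit position has a majority of good blocks, and there are at most $n/\ln^6n$ bad blocks in total. Then $\mathbf m$ is recovered, and $\mathbf a-\hat{\mathbf a}$ has at most $(d+1)n/\ln^6n\le h$ nonzero entries. Syndrome decoding finds this difference modulo $P$.

It remains to check the lift to the integers. Since $\Pr[R_B<1/n]\le(2/n)^{d+2}$, w.o.p. all radii are at least $1/n$. Also $\|\mathbf y'-\mathbf q\|\le\rho\|\mathbf z\|+\|\mathbf v\|\le2\sqrt n$ w.o.p. Each coordinate of $\hat{\mathbf q}_B$ is within $R_B$ of the corresponding coordinate of $\mathbf y'_B$. Hence
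$$\|\hat{\mathbf k}_B-\mathbf k_B\|_\infty\le1+\frac{R_B+2\sqrt n}{2R_B}\le2+n^{3/2}<P/2.$$
The indices differ by less than $n$. So the lift equals $\mathbf a-\hat{\mathbf a}$, which proves item 2. ∎

## 7 Exact Fingerprinting

### 7.1 Exact fingerprinting construction

Fix one of the settings of Section 5 and a radius $\Delta\le\Delta^*$. Apply Lemma 6.1 with $\eta=1/2$ for small radius and $\eta=\varepsilon/2$ for large radius. In both cases $\Delta^*/\beta\le(1-\eta)\sqrt n$.

$\mathsf{Gen}$ samples an embedding key $k$ and keys for two independent PRFs. The first maps a seed $r$ to the coins of a codebook $C_r$. The second, $\mathsf{MAC}$, maps a seed and a label to $\{\pm1\}^N$.

**$\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$**

1. Draw $(\mathbf w,\mathsf{state})\leftarrow\mathsf{SampleFirst}^D(\mathsf{spec})$ and a uniform seed $r$.
2. Set $\mathbf u=\mathbf w+\alpha\,\mathsf{Embed}(k,\mathbf w,r)$ and $\mathbf a=\mathsf{Quant}(C_r,\mathbf u/\beta)$.
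3. Set $\mathbf x=\beta\,\mathsf{Out}(C_r,\mathbf a,\mathsf{MAC}(r,\mathbf a))$.
4. Return $\mathbf x$ on $I$, and $\mathsf{SampleRest}^D(\mathsf{spec},\mathsf{state},\mathbf x-\mathbf w)$ elsewhere.

**$\mathsf{Res}(\mathsf{sk},\mathbf y)$**

1. For each $r\in\mathsf{List}(k,\mathbf y)$, compute $(\mathbf a,\tau)=\mathsf{Rec}(C_r,\mathbf y/\beta)$.
2. Discard $r$ if the result is $\bot$ or if $\tau\ne\mathsf{MAC}(r,\mathbf a)$. Otherwise form $\hat{\mathbf x}=\beta\,\mathsf{Out}(C_r,\mathbf a,\tau)$.
3. Return the set of these $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf y\|\le\Delta$.

**Theorem 7.1.** *In either parameter setting, suppose that a short $p$-robust PRC exists. Then for every algorithm in $(\sigma,n)$-NoisyTrain and every $\Delta\le\Delta^*$, the scheme above is $\Delta$-exact.*

*Proof.* The PRFs exist by Section 3.2. Claims 7.1 and 7.2 below connect the real and ideal experiments. ∎

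*Proof of Theorem 1.1.* Use the small-radius setting with $\delta=\max\{\Delta/\nu,1/\ln\lambda\}=o(1)$. Then $1/\ln\lambda\le p=o(1)$, and Lemma 3.2 supplies the code. ∎

*Proof of Theorem 1.2.* Use the large-radius setting, where $p=\frac12-2^{-18}\varepsilon^6$ is a constant below $1/2$. The LPN instantiation is Theorem 3.1. ∎

### 7.2 Hybrids

- $G_0$ is the real experiment.
- $G_1$ replaces both PRFs by random functions.
- $G_2$ additionally answers restoration queries by the ideal rule, using the vectors $\mathbf x$ released so far.
- $G_3$ additionally generates $\mathbf x$ as $\mathbf u+\beta\mathbf g'$, with a fresh standard Gaussian $\mathbf g'$.
- $G_4$ generates $\mathbf x$ as $\mathbf w$ plus a fresh standard Gaussian. This is the ideal experiment.

### 7.3 Security proofs

**Claim 7.1.** *$G_0$ is computationally indistinguishable from $G_1$, and $G_3$ from $G_4$. The joint law of $k$, the seeds and the adversary's view is statistically close in $G_2$ and $G_3$.*

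*Proof.* The first statement is PRF security. In $G_3$ and $G_4$, an adversary for Lemma 5.2 can itself run $\mathsf{SampleFirst}$, $\mathsf{SampleRest}$ and the ideal restoration rule. So the second statement is Lemma 5.2(1).

There are $Q^N$ seeds, so w.o.p. none repeats. In $G_2$ each training query then uses a fresh codebook that is used nowhere else. Apply Lemma 6.1(1) to each query in turn, with input $\mathbf u/\beta$ and $T=\mathsf{MAC}(r,\cdot)$. ∎

**Claim 7.2.** *$G_1$ and $G_2$ are indistinguishable to efficient adversaries.*

*Proof.* The games coincide until $\mathsf{Res}$ disagrees with the ideal rule on some query. It suffices to bound the probability of a disagreement in $G_2$, where the view does not depend on any evaluation of $\mathsf{Res}$. By a union bound, fix the index of a restoration query, and call its input $\mathbf y$.

*No extra vector is returned.* The polynomially many triples $(r,\mathbf a,\tau)$ are computed from $\mathbf y$ without evaluating $\mathsf{MAC}$. If $(r,\mathbf a)$ was not used by an earlier training query, its MAC value is uniform and independent of the triple. The tag test then passes with probability $2^{-N}$. If the pair was used and the test passes, $\hat{\mathbf x}$ equals the vector released by that query. The final distance test is then the ideal one.

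*No close vector is missed.* Fix the index of an earlier training query, with seed $r$, label $\mathbf a$ and output $\mathbf x$. We show that w.o.p., if $\|\mathbf y-\mathbf x\|\le\Delta$, then $\mathbf x$ is returned.

First, $r\in\mathsf{List}(k,\mathbf y)$. In $G_3$ this is Lemma 5.2(2). The event depends only on $k$, the seeds and the view, so Claim 7.1 transfers it to $G_2$.

Second, fix distinct seeds and all other randomness in $G_2$ except $C_r$. Then $\mathbf u$ and $T=\mathsf{MAC}(r,\cdot)$ are fixed, and $\mathbf y$ depends on $C_r$ only through $\mathbf x$. Lemma 6.1(2) gives
$$\mathsf{Rec}(C_r,\mathbf y/\beta)=(\mathbf a,\mathsf{MAC}(r,\mathbf a))$$
w.o.p. Therefore $\mathsf{Res}$ reconstructs $\mathbf x$ and returns it. ∎

## 8 Limits of Fingerprinting

Both results here apply to schemes with only the soundness, undetectability and robustness of [LS26].

**Proposition 8.1 (The radius is optimal).** *Let $\mathsf{Train}$ output $\mathbf w_0+\mathbf g$ for a fixed $\mathbf w_0\in\mathbb R^n$. For every constant $\varepsilon>0$, it has no $\mathrm{L2}((1+\varepsilon)\nu)$-robust fingerprinting scheme.*

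*Proof.* An ordinary output is within $(1+\varepsilon)\nu$ of $\mathbf w_0$ w.o.p. By undetectability, so is a fingerprinted output. Consider the adversary that makes one query and returns $\mathbf w_0$. Robustness requires the verifier to accept $\mathbf w_0$ w.o.p., while soundness requires it to reject. ∎

This bounds what can hold for the whole class. A particular algorithm whose base weights have additional randomness might permit a larger radius.

**Proposition 8.2 (Pseudorandom codes are necessary).** *The following are equivalent.*

1. *A $p$-robust PRC exists for some constant $p>0$.*
2. *For some constant $\delta>0$, every algorithm in $(\sigma,n)$-NoisyTrain has a $\delta\nu$-exact scheme.*
3. *For some constant $\delta>0$, the algorithm that outputs $\mathbf g$ alone has an $\mathrm{L2}(\delta\nu)$-robust scheme.*

*Proof.* Theorem 7.1, with a small enough constant $\delta$, gives $1\Rightarrow2$. Proposition 4.1 gives $2\Rightarrow3$.

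Assume item 3. Partition $\mathbb R$ into $2^m$ intervals of equal Gaussian measure, and represent each by its conditional mean. Choose a constant $m$ for which the mean squared rounding error is at most $\delta^2/8$. Let $A$ bound the absolute values of the representatives.

The PRC encoder runs $\mathsf{FP}$ and outputs the $m$-bit interval name of each coordinate. The decoder replaces names by representatives and runs $\mathsf{Ver}$, with its coins stored in the key. Undetectability gives pseudorandomness, and soundness carries over directly.

For a Gaussian vector, the rounding error has norm at most $\delta\sqrt n/2$ w.o.p., by Bernstein's inequality. This is efficiently testable, so it also holds for fingerprinted outputs. Flipping $pmn$ bits moves the vector of representatives by at most $2A\sqrt{pmn}$. For $p=\delta^2/(16A^2m)$, the decoder's vector is thus within $\delta\sqrt n$ of the released one. Robustness of the fingerprint gives adaptive robustness of the code. ∎

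The last reduction is black-box, and a $p$-robust code tolerates random bit flips at rate $p/2$. Garg, Gunn and Wang [GGW25] show that PRCs tolerating a constant rate of random flips have no black-box construction from a random oracle. So no black-box use of one-way functions can improve the radius in Theorem 1.1 from $o(\nu)$ to $\Omega(\nu)$.
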